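# A Short Proof of the Uniform Bahadur Representation for Local Linear Quantile Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qu and Yoon derived a Bahadur representation for local linear quantile regression that is uniform over a compact range of quantile levels. It allows a level-dependent bandwidth and covers interior and boundary points. We give a short proof that divides the rescaled covariate space into a fixed number of cells and uses no maximal inequality other than Doob's. It needs no chaining, no entropy bound and no preliminary rate of convergence. The assumptions are those of Qu and Yoon, with two conditions that their proof uses tacitly made explicit: a local regularity condition on the conditional distribution, and nondegeneracy of the kernel design matrix at the boundary. Neither can simply be omitted. Their weak convergence theorems follow quickly, provided at the boundary that the covariance function has a limit. Under the same assumptions, the monotonicity constraints are asymptotically negligible on every quantile grid, so their upper bound on the grid size is unnecessary.

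**Keywords:** nonparametric quantile regression, uniform Bahadur representation, martingale, convexity, monotonicity constraint.

## 1 Introduction

Inference on a family of conditional quantiles requires a linear approximation to the estimator that is valid at all quantile levels at once. Koenker and Portnoy (1987) supplied one for linear models. For local polynomial estimators, the theory at a single level goes back to Chaudhuri (1991) and Fan, Hu and Truong (1994). Qu and Yoon (2011, henceforth QY) obtained a uniform representation for the local linear estimator with a bandwidth that varies across levels. This is their Theorem 1, and their other limit results rest on it.

The difficulty is that the score is a sum of indicators whose thresholds depend on the level, the parameter and the observation. QY begin with a preliminary bound on the estimator, based on the identity of Knight (1998). They control the score through six lemmas, using chaining over shrinking grids and Rosenthal's inequality. Guerre and Sabbah (2012) and Lee, Song and Whang (2015) prove related representations by computing bracketing entropies and applying a maximal inequality of Massart (2007). Under their own assumptions, these two papers also obtain rates for the remainder and uniformity in the evaluation point. We pursue neither.

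Our proof partitions the covariates instead of the levels and parameters. Let $a_n^2$ be the effective sample size. A local change of the parameter alters the score only through the $O(a_n)$ observations whose conditional ranks lie within $O(1/a_n)$ of the level, and each contributes $O(1/a_n)$. We can therefore freeze the weights and rescaled thresholds on cells of diameter $\theta$ at a total cost of $O(\theta)$, however large $n$ is. Inside a cell all observations share a threshold, so what remains is an increment of an ordinary uniform empirical process. Doob's inequality controls this increment. The same inequality controls the leading term, once the varying kernel weights are written as an integral of fixed weights. Convexity then locates the estimator in one step.

The tools are classical. The martingale associated with the uniform empirical process can be found in Shorack and Wellner (1986). Bounding indicators by monotonicity is standard in proofs of asymptotic linearity; see Bickel (1975) and Koul (2002). Examining a convex objective on a small sphere around a random approximate solution is the method of Pollard (1991) and Hjort and Pollard (1993), which Kato (2009) extended to minimizers indexed by a parameter. That method takes a uniform approximation as its input, and our contribution is an elementary way to supply it. For the two-step estimator, we follow Neocleous and Portnoy (2008) in treating interpolation, and we sharpen an argument of QY in treating the constraints.

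Sections 2 and 3 describe the setting and the estimators. Section 4 states the assumptions and results, including the two conditions that must be added to a literal reading of QY. Section 5 concludes. Appendix A proves the theorems and Appendix B the lemmas.

Throughout, $\|\cdot\|$ is the Euclidean norm, $1(\cdot)$ is the indicator function, $\iota_1=(1,0,\dots,0)'$, and $\bar u=(1,u')'$ for $u\in\mathbb R^d$. For a function $\psi$ on an interval, $\|\psi\|_\infty$ is its supremum norm and $\omega(\psi,\delta)=\sup_{|s-t|\le\delta}\|\psi(s)-\psi(t)\|$. The letter $C$ denotes constants that do not depend on $n$ or $\tau$. The symbol $\Rightarrow$ denotes weak convergence in the supremum norm. Outer probability is used where measurability is in question. Result numbers attributed to QY refer to the June 2011 version.

## 2 The issue of interest

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $f_X$ for the density of $X$. Write $f_{Y|X}(\cdot|s)$, $F(\cdot|s)$ and $Q(\cdot|s)$ for the density, distribution function and quantile function of $Y$ given $X=s$. The object to be estimated is $Q(\tau|x)$ for $\tau\in\mathcal T=[\lambda_1,\lambda_2]\subset(0,1)$.

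The evaluation point $x$ belongs to $\operatorname{supp}(f_X)$. In the *interior case*, $x=x_0$ is a fixed interior point of the support. In the *boundary case*, $x$ depends on $n$ and converges to a boundary point $x_0$. QY take $x=x_0+h_{n,\tau_0}z$ for fixed $\tau_0$ and $z$, but we need only the convergence. Let $\mathcal S$ be the intersection of the support with a fixed open ball around $x_0$, and put

$$f_\tau=f_{Y|X}(Q(\tau|x)|x),\qquad H_\tau=\frac{\partial^2Q(\tau|x)}{\partial x\,\partial x'}.$$

## 3 The estimator

Let $\rho_\tau(u)=u(\tau-1(u<0))$ and $K_{i,\tau}=K((x_i-x)/h_{n,\tau})$. The local linear estimator $\hat\alpha(\tau)$ is the intercept of any minimizer of

$$L_{n,\tau}(\alpha,\beta)=\sum_{i=1}^n\rho_\tau\big(y_i-\alpha-(x_i-x)'\beta\big)K_{i,\tau}.\tag{1}$$

When $\lambda_1<\lambda_2$, QY also use an equally spaced grid $\lambda_1=\tau_1<\dots<\tau_m=\lambda_2$ and proceed in two steps.

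**STEP 1.** Minimize $\sum_{j=1}^mL_{n,\tau_j}(\alpha_j,\beta_j)$ subject to $\alpha_1\le\dots\le\alpha_m$. Denote the resulting intercepts by $\tilde\alpha(\tau_j)$.

**STEP 2.** Interpolate these values linearly to obtain $\tilde\alpha^*(\tau)$ on $\mathcal T$.

The linear interpolant of the unconstrained values $\hat\alpha(\tau_j)$ is denoted by $\hat\alpha^*(\tau)$.

## 4 Asymptotic properties

The following are the assumptions of QY, with constants that do not depend on $n$. We omit their nonzero curvature condition, which concerns bandwidth selection, and we weaken differentiability of $f_X$ to continuity.

**Assumption 1** The restriction of $f_X$ to its support is continuous at $x_0$, and $0<f_X(x_0)<\infty$.

**Assumption 2** (i) $f_\tau$ is Lipschitz on $\mathcal T$. (ii) For some positive constants $f_L,f_U,\epsilon_0$, we have $f_L\le f_{Y|X}(Q(\tau|s)+\eta|s)\le f_U$ whenever $|\eta|\le\epsilon_0$, $s\in\mathcal S$ and $\tau\in\mathcal T$.

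**Assumption 3** (i) $Q(\tau|x)$ and $\partial Q(\tau|x)/\partial\tau$ are Lipschitz on $\mathcal T$. (ii) $\partial^2Q(\tau|s)/\partial s\partial s'$ is Lipschitz in $(s,\tau)$ on $\mathcal S\times\mathcal T$. If $\mathcal S$ is not convex, this is understood to hold for an extension to its convex hull, so that Taylor's formula applies.

**Assumption 4** $K$ is nonnegative, compactly supported and Lipschitz. It satisfies $\int K=1$, $\int uK(u)du=0$ and $\int uu'K(u)du=\mu_2(K)I_d$ with $\mu_2(K)>0$.

**Assumption 5** $h_{n,\tau}=c(\tau)h_n$, where $c$ is positive and Lipschitz on $\mathcal T$, $h_n=O(n^{-1/(4+d)})$ and $nh_n^d\to\infty$.

**Assumption 6** In the boundary case, $f_X$ is bounded away from zero on a convex set $\mathcal C$ that contains $x_0$ and has nonempty interior.

Let $\mathcal D_{x,\tau}=\{u\in\operatorname{supp}(K):x+h_{n,\tau}u\in\operatorname{supp}(f_X)\}$ and define

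$$N_x(\tau)=\int_{\mathcal D_{x,\tau}}\bar u\bar u'K(u)\,du,\qquad R_\tau=\frac12\int_{\mathcal D_{x,\tau}}(u'H_\tau u)\,\bar uK(u)\,du,\qquad d_\tau=\iota_1'N_x(\tau)^{-1}R_\tau.$$

The proof in QY relies on two further properties, which we state explicitly.

**Condition A** At least one of the following holds.

(a) Assumptions 2 and 3 remain valid on an interval containing $\mathcal T$ in its interior.

(b) $f_{Y|X}(Q(\tau|s)+\eta|s)-f_\tau\to0$ uniformly on $\mathcal T$ as $\eta\to0$, $s\to x_0$ in $\mathcal S$, and $n\to\infty$.

**Condition B** The smallest eigenvalue of $N_x(\tau)$ is bounded away from zero, uniformly in $\tau\in\mathcal T$ and large $n$.

Alternative (a) agrees with QY's description of their assumptions as restrictions on a neighborhood of $\mathcal T$. Alternative (b) is what they use in Step 2 of their proof, when they replace the density at an intermediate point by $f_\tau$.

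Condition B is automatic in the interior case. In the boundary case QY infer it from Assumption 6. Lemma B.4 justifies that inference when the kernel window meets $\mathcal C$, in particular when $x\in\mathcal C$ and $K(0)>0$.

**Remark 1** Neither condition can simply be omitted. Let $X$ be uniform on $[-1,1]$, $x=0$, $\mathcal T=\{1/2\}$ and $Q(t|s)=s^2+\sigma(s)(t-1/2)$, with $\sigma(0)=1$ and $\sigma(s)=2$ otherwise. Assumptions 1–3 hold. The data have the same law as when $\sigma\equiv2$, and Theorem 1 applies to that model with a leading term twice as large. So the representation fails without Condition A. As for Condition B, suppose the support is locally a cone with vertex $x=0$ on which $K$ vanishes. Assumptions 4 and 6 allow this when $d=2$, but then $N_x(\tau)=0$ and the representation is undefined.

Put $u_i^0(\tau)=y_i-Q(\tau|x_i)$ and $z_{i,\tau}=(1,(x_i-x)'/h_{n,\tau})'$.

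**Theorem 1 (Uniform Bahadur representation)** *Let Assumptions 1–6 and Conditions A and B hold. With probability tending to one, (1) has a minimizer for every $\tau\in\mathcal T$. The following statements hold uniformly in $\tau\in\mathcal T$ and in the choice of minimizer.*

1. *In the interior case, $d_\tau=\frac12\mu_2(K)\operatorname{tr}H_\tau$ for large $n$, and*

$$\sqrt{nh_{n,\tau}^d}\,\big(\hat\alpha(\tau)-Q(\tau|x)-d_\tau h_{n,\tau}^2\big)=\frac{(nh_{n,\tau}^d)^{-1/2}\sum_{i=1}^n\big(\tau-1(u_i^0(\tau)\le0)\big)K_{i,\tau}}{f_X(x)f_\tau}+o_p(1).$$

2. *In the boundary case,*

$$\sqrt{nh_{n,\tau}^d}\,\big(\hat\alpha(\tau)-Q(\tau|x)-d_\tau h_{n,\tau}^2\big)=\frac{\iota_1'N_x(\tau)^{-1}(nh_{n,\tau}^d)^{-1/2}\sum_{i=1}^n\big(\tau-1(u_i^0(\tau)\le0)\big)z_{i,\tau}K_{i,\tau}}{f_X(x)f_\tau}+o_p(1).$$

To describe the limiting process, define

$$z_\tau(v)=\big(1,v'/c(\tau)\big)',\qquad w_\tau(v)=z_\tau(v)K\big(v/c(\tau)\big),\qquad E_n=\{v:x+h_nv\in\operatorname{supp}(f_X)\},$$

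$$\Gamma_n(r,s)=\frac{r\wedge s-rs}{(c(r)c(s))^{d/2}}\;\iota_1'N_x(r)^{-1}\Big(\int_{E_n}w_r(v)w_s(v)'dv\Big)N_x(s)^{-1}\iota_1.$$

In the interior case, for large $n$, this equals

$$\Gamma(r,s)=\frac{r\wedge s-rs}{(c(r)c(s))^{d/2}}\int K\Big(\frac v{c(r)}\Big)K\Big(\frac v{c(s)}\Big)dv.$$

The substitution $v=c(1/2)u$ gives the form used by QY.

**Theorem 2 (Weak convergence of the unconstrained estimator)** *Let the conditions of Theorem 1 hold, and let $m/(nh_n^d)^{1/4}\to\infty$. In the boundary case, suppose also that $\Gamma_n$ converges pointwise to some $\Gamma$. Then*

$$\sqrt{nh_{n,\tau}^df_X(x)}\;f_\tau\big(\hat\alpha^*(\tau)-Q(\tau|x)-d_\tau h_{n,\tau}^2\big)\Rightarrow G(\tau),$$

*where $G$ is a centered Gaussian process on $\mathcal T$ with continuous paths and covariance $\Gamma$.*

**Remark 2** Convergence of $\Gamma_n$ is implicit in QY's statement, whose boundary covariance involves a domain that depends on $n$. It holds for their sequence $x$ if the support is convex near $x_0$, because the indicator of $E_n$ then converges pointwise.

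**Theorem 3 (The constrained estimator)** *Let the conditions of Theorem 1 hold. For every sequence of grids,*

$$\max_{1\le j\le m}\sqrt{nh_n^d}\,\big|\tilde\alpha(\tau_j)-\hat\alpha(\tau_j)\big|=o_p(1).$$

*Consequently:*

1. $\max_j\sqrt{nh_{n,\tau_j}^d}\,|\tilde\alpha(\tau_j)-Q(\tau_j|x)|=O_p(1)$.
2. *Under the conditions of Theorem 2, its conclusion also holds for $\tilde\alpha^*$.*

**Remark 3** For the second part QY additionally require $m/(nh_n^d)^{1/2}\to0$, so that crossings are absent with high probability. Here crossings may occur, but they are too small to affect the limit.

## 5 Conclusion

Under the assumptions of QY and Conditions A and B, the uniform Bahadur representation follows from a martingale bound, a finite partition of the covariate space and the subgradient inequality. The same martingale bound gives tightness and shows that the monotonicity constraints have no first-order effect on any grid. The argument concerns one evaluation point, or one convergent sequence of such points, and it does not give a rate for the remainder.

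## References

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *Journal of the American Statistical Association* 70, 428–434.

Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Annals of Statistics* 19, 760–777.

Fan, J., T.-C. Hu and Y. K. Truong (1994). Robust non-parametric function estimation. *Scandinavian Journal of Statistics* 21, 433–446.

Guerre, E. and C. Sabbah (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory* 28, 87–129.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Manuscript, University of Oslo and Yale University.

Kato, K. (2009). Asymptotics for argmin processes: convexity arguments. *Journal of Multivariate Analysis* 100, 1816–1829.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

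Koenker, R. and S. Portnoy (1987). L-estimation for linear models. *Journal of the American Statistical Association* 82, 851–857.

Koul, H. L. (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models*, 2nd ed. Springer.

Lee, S., K. Song and Y.-J. Whang (2015). Uniform asymptotics for nonparametric quantile regression with an application to testing monotonicity. arXiv:1506.05337.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Neocleous, T. and S. Portnoy (2008). On monotonicity of regression quantile functions. *Statistics and Probability Letters* 78, 1226–1229.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Qu, Z. and J. Yoon (2011). Nonparametric estimation and inference on conditional quantile processes. Working paper, version of June 17, 2011. A later version appeared in *Journal of Econometrics* 185 (2015), 1–19.

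Shorack, G. R. and J. A. Wellner (1986). *Empirical Processes with Applications to Statistics*. Wiley.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix A. Proof of Main Results

The following notation is used in both appendices, and $n$ is always taken to be large. Put

$$a_n=(nh_n^d)^{1/2},\qquad v_i=(x_i-x)/h_n,\qquad U_i=F(y_i|x_i).$$

Assumption 5 gives $a_n\to\infty$ and $a_nh_n^2=O(1)$. The $U_i$ are independent uniform variables on $(0,1)$, independent of the covariates.

Fix a cube $\mathcal V$ outside which every $w_\tau$ vanishes. On $\mathcal T\times\mathcal V$, both $w_\tau(v)$ and $z_\tau(v)$ are bounded and Lipschitz, and $w_\tau(v_i)=z_{i,\tau}K_{i,\tau}$. For Borel $B\subset\mathcal V$, let $\nu_n(B)=h_n^{-d}P(v_i\in B)$. By Assumption 1,

$$\frac{d\nu_n}{dv}=\big(f_X(x)+o(1)\big)1(v\in E_n)\quad\text{uniformly on }\mathcal V,\qquad \nu_n(\mathcal V)\le C.\tag{A.1}$$

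If $v_i\in\mathcal V$, then $x_i\in\mathcal S$ almost surely, and Assumption 2(ii) gives

$$1(y_i\le y)=1\big(U_i\le F(y|x_i)\big)\quad\text{whenever }|y-Q(\tau|x_i)|<\epsilon_0.\tag{A.2}$$

In particular $1(u_i^0(\tau)\le0)=1(U_i\le\tau)$. The substitution $v=c(\tau)u$ shows that

$$N_x(\tau)=c(\tau)^{-d}\int_{E_n}w_\tau z_\tau'\,dv,\qquad R_\tau=\tfrac12c(\tau)^{-d-2}\int_{E_n}(v'H_\tau v)\,w_\tau\,dv.\tag{A.3}$$

Finally, define

$$W_n(\tau)=\frac1{a_n}\sum_{i=1}^nw_\tau(v_i)\big(\tau-1(U_i\le\tau)\big),\qquad \Delta_i(\tau,b)=\frac{1(U_i\le\tau+b/a_n)-1(U_i\le\tau)}{a_n}.$$

**Proof of Theorem 1.** Step 1 linearizes the score, Step 2 locates the minimizers, and Step 3 reads off the intercept.

**Step 1.** Reparametrize (1) by

$$\phi=a_n\begin{pmatrix}\alpha-Q(\tau|x)\\ h_{n,\tau}\big(\beta-\partial Q(\tau|x)/\partial x\big)\end{pmatrix},$$

and let $\ell_i=\alpha+(x_i-x)'\beta$ be the fitted value. The objective $L_{n,\tau}(\phi)$ is convex. It has $-S_n(\tau,\phi)$ as a subgradient, where

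$$S_n(\tau,\phi)=\frac1{a_n}\sum_{i=1}^nw_\tau(v_i)\big(\tau-1(y_i\le\ell_i)\big).$$

Fix $M<\infty$. All remainders in this step are uniform in $\tau\in\mathcal T$, $\|\phi\|\le M$ and $v_i\in\mathcal V$. With $q_\tau(v)=\frac12a_nh_n^2\,v'H_\tau v$, Taylor's formula gives

$$\ell_i-Q(\tau|x_i)=a_n^{-1}\big\{z_\tau(v_i)'\phi-q_\tau(v_i)+O(h_n)\big\}.$$

By (A.2) and Lemma B.3, it follows that $1(y_i\le\ell_i)=1(U_i\le\tau+b_i/a_n)$, where

$$b_i=g(v_i)+o(1),\qquad g=f_\tau(z_\tau'\phi-q_\tau),$$

and the $o(1)$ term has a nonrandom bound. The functions $g$ and $w_\tau$ are uniformly bounded and uniformly Lipschitz on $\mathcal V$. Applying Lemma B.2 to each coordinate yields

$$S_n(\tau,\phi)=W_n(\tau)-\sum_{v_i\in\mathcal V}w_\tau(v_i)\Delta_i(\tau,b_i)=W_n(\tau)-\int w_\tau g\,d\nu_n+o_p(1).$$

By (A.1) and (A.3), this is

$$S_n(\tau,\phi)=J_\tau\big(\phi^\circ(\tau)-\phi\big)+o_p(1),\tag{A.4}$$

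where

$$J_\tau=c(\tau)^df_X(x)f_\tau N_x(\tau),\qquad \phi^\circ(\tau)=J_\tau^{-1}W_n(\tau)+a_nh_{n,\tau}^2N_x(\tau)^{-1}R_\tau.$$

**Step 2.** By Condition B, the eigenvalues of $J_\tau$ are bounded away from zero. Lemma B.1 then gives $\|\phi^\circ\|_\infty=O_p(1)$. Since (A.4) is uniform on every bounded set, it may be evaluated at $\phi^\circ(\tau)+\varepsilon e$, where $\varepsilon>0$ is fixed and $e$ is any unit vector. Thus, with probability tending to one,

$$-e'S_n\big(\tau,\phi^\circ(\tau)+\varepsilon e\big)=\varepsilon\,e'J_\tau e+o_p(1)>0\quad\text{for all }\tau\text{ and }e.$$

On this event, the subgradient inequality gives

$$L_{n,\tau}\big(\phi^\circ(\tau)+te\big)>L_{n,\tau}\big(\phi^\circ(\tau)+\varepsilon e\big)\quad\text{for all }t>\varepsilon.$$

Hence the minimum is attained, and every minimizer $\hat\phi(\tau)$ lies within $\varepsilon$ of $\phi^\circ(\tau)$. Since $\varepsilon$ is arbitrary, $\hat\phi(\tau)=\phi^\circ(\tau)+o_p(1)$ uniformly.

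**Step 3.** The first coordinate of this relation is

$$a_n\big(\hat\alpha(\tau)-Q(\tau|x)\big)=Z_n(\tau)+o_p(1),\qquad Z_n(\tau)=\iota_1'J_\tau^{-1}W_n(\tau)+a_nh_{n,\tau}^2d_\tau.\tag{A.5}$$

Multiplying by $c(\tau)^{d/2}$ gives the formula in part 2, which therefore holds in both cases. In the interior case $\mathcal D_{x,\tau}=\operatorname{supp}(K)$, so $N_x(\tau)=\operatorname{diag}(1,\mu_2(K)I_d)$ and $d_\tau=\frac12\mu_2(K)\operatorname{tr}H_\tau$. This gives part 1. ∎

**Proof of Theorem 2.** The domain $E_n$ in (A.3) does not depend on $\tau$. Hence $N_x(\tau)^{-1}$, $J_\tau^{-1}$ and $d_\tau$ are bounded and Lipschitz in $\tau$, uniformly in $n$. Lemma B.1 implies

$$\|Z_n\|_\infty=O_p(1),\qquad \omega(Z_n,\delta_n)=o_p(1)\quad\text{whenever }\delta_n\to0.\tag{A.6}$$

Linear interpolation changes $Q(\cdot|x)$ by $O(m^{-2})$, by Assumption 3(i). It changes $Z_n$ by at most $\omega(Z_n,\tau_2-\tau_1)$. Therefore (A.5) gives

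$$a_n\|\hat\alpha^*-\hat\alpha\|_\infty=O(a_n/m^2)+o_p(1)=o_p(1).$$

By Theorem 1, the process in the statement equals $G_n+o_p(1)$, where

$$G_n(\tau)=\big(f_X(x)c(\tau)^d\big)^{-1/2}\iota_1'N_x(\tau)^{-1}W_n(\tau).$$

This is a sum of independent centered terms bounded by $C/a_n$, and its covariance is $\Gamma_n+o(1)$ by (A.1). Lindeberg's theorem gives convergence of the finite-dimensional distributions. Lemma B.1 gives $\lim_{\delta\to0}\limsup_nE\,\omega(G_n,\delta)=0$. On a compact interval, these two properties imply weak convergence in the supremum norm to a process with continuous paths (van der Vaart, 1998, Theorem 18.14 and Lemma 18.15). ∎

**Proof of Theorem 3.** Work on the event that (1) has a minimizer for every $\tau$. Let $e_n=o_p(1)$ be the supremum of the absolute remainder in (A.5) over all levels and all minimizers. Given $j$, let $k\le j$ be the smallest index with $\tilde\alpha(\tau_k)=\tilde\alpha(\tau_j)$.

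Some minimizer of $L_{n,\tau_k}$ has intercept at least $\tilde\alpha(\tau_k)$. Otherwise, move the $k$th pair of coefficients slightly toward a minimizer. By convexity this strictly reduces the objective. It lowers only the $k$th intercept, and the choice of $k$ ensures that the constraints still hold. This contradicts optimality. (QY use this perturbation to prove part 1.)

Assumption 2(ii) gives $Q(\tau_j|x)-Q(\tau_k|x)\ge(\tau_j-\tau_k)/f_U$. Therefore

$$\begin{aligned}a_n\big(\tilde\alpha(\tau_j)-\hat\alpha(\tau_j)\big)&\le Z_n(\tau_k)-Z_n(\tau_j)-a_n(\tau_j-\tau_k)/f_U+2e_n\\&\le\max\Big\{\omega(Z_n,a_n^{-1/2}),\;2\|Z_n\|_\infty-a_n^{1/2}/f_U\Big\}+2e_n.\end{aligned}$$

The two entries of the maximum correspond to $\tau_j-\tau_k\le a_n^{-1/2}$ and $\tau_j-\tau_k>a_n^{-1/2}$. The bound depends on neither $j$ nor the grid, and it is $o_p(1)$ by (A.6). Using the largest index $k$ with the same intercept gives the matching lower bound.

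Part 1 now follows from (A.5) and (A.6). Part 2 follows because $\|\tilde\alpha^*-\hat\alpha^*\|_\infty=\max_j|\tilde\alpha(\tau_j)-\hat\alpha(\tau_j)|$. ∎

## Appendix B. Auxiliary Lemmas

The first two lemmas contain the probabilistic work for Theorem 1. The last two are deterministic and concern Conditions A and B.

Let $\lambda=(1+\lambda_2)/2$. For a Borel function $w$ that vanishes outside $\mathcal V$, define

$$A_n^w(t)=\frac1{a_n}\sum_{i=1}^nw(v_i)\big(t-1(U_i\le t)\big),\qquad 0\le t\le\lambda.$$

**Lemma B.1** *Let Assumptions 1, 4 and 5 hold, and let $0<\delta\le1$.*

1. *If $|w|\le1$, then $E\|A_n^w\|_\infty^4\le C$ and $E\,\omega(A_n^w,\delta)^4\le C(\delta+a_n^{-2})$, with $C$ independent of $w$ and $\delta$.*
2. *$E\|W_n\|_\infty\le C$ and $E\,\omega(W_n,\delta)\le C(\delta+a_n^{-2})^{1/4}$.*

**Proof.** Since $P(U_i>t\mid U_i>s)=(1-t)/(1-s)$ for $s\le t$, the process

$$\xi_i(t)=\frac{t-1(U_i\le t)}{1-t}=\frac{1(U_i>t)}{1-t}-1$$

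is a martingale. Hence so is $\mathcal M(t)=A_n^w(t)/(1-t)$, with the covariates included in the initial $\sigma$-field. It is right continuous and starts at zero.

For $s\le t\le\lambda$, put $\zeta_i=w(v_i)(\xi_i(t)-\xi_i(s))$. These variables are i.i.d. and centered, and

$$|\zeta_i|\le C\,1(v_i\in\mathcal V)\{t-s+1(s<U_i\le t)\}.$$

By (A.1), both $nE\zeta_i^2$ and $nE\zeta_i^4$ are at most $Ca_n^2(t-s)$. Doob's $L^4$ inequality gives

$$\begin{aligned}E\sup_{s\le r\le t}|\mathcal M(r)-\mathcal M(s)|^4&\le(4/3)^4E|\mathcal M(t)-\mathcal M(s)|^4\\&\le\frac{C}{a_n^4}\big\{3(nE\zeta_i^2)^2+nE\zeta_i^4\big\}\le C\Big\{(t-s)^2+\frac{t-s}{a_n^2}\Big\}.\end{aligned}$$

Taking $[s,t]=[0,\lambda]$ bounds $E\|\mathcal M\|_\infty^4$. Next cut $[0,\lambda]$ into at most $2/\delta$ closed intervals of length $\delta$, the last possibly shorter. The modulus $\omega(\mathcal M,\delta)$ is at most three times the largest of the corresponding suprema. Summing the display over the intervals gives $E\,\omega(\mathcal M,\delta)^4\le C(\delta+a_n^{-2})$. Part 1 follows because $|A_n^w|\le|\mathcal M|$ and $\omega(A_n^w,\delta)\le\omega(\mathcal M,\delta)+\delta\|\mathcal M\|_\infty$.

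For part 2, work with one coordinate at a time. Lipschitz continuity gives $w_\tau=w_{\lambda_1}+\int_{\lambda_1}^\tau\dot w_r\,dr$, where $\dot w_r(v)$ is bounded, jointly measurable and zero outside $\mathcal V$. Thus

$$W_n(\tau)=A_n^{w_{\lambda_1}}(\tau)+\int_{\lambda_1}^\tau A_n^{\dot w_r}(\tau)\,dr.$$

Part 1 immediately bounds $E\|W_n\|_\infty$. By the Cauchy–Schwarz inequality,

$$\omega(W_n,\delta)\le\omega\big(A_n^{w_{\lambda_1}},\delta\big)+\int_{\mathcal T}\omega\big(A_n^{\dot w_r},\delta\big)dr+\Big(\delta\int_{\mathcal T}\|A_n^{\dot w_r}\|_\infty^2\,dr\Big)^{1/2}.$$

Take expectations and apply part 1 again. ∎

The next lemma allows each observation to have its own threshold.

**Lemma B.2** *Let Assumptions 1, 4 and 5 hold. Fix $\Lambda\ge1$ and a sequence $\varepsilon_n\to0$. Then*

$$\sum_{v_i\in\mathcal V}w(v_i)\Delta_i(\tau,b_i)=\int_{\mathcal V}wg\,d\nu_n+o_p(1).$$

*The remainder is uniform over $\tau\in\mathcal T$, over all real functions $w,g$ on $\mathcal V$ that are bounded by $\Lambda$ and $\Lambda$-Lipschitz, and over all numbers $b_i$ with $|b_i-g(v_i)|\le\varepsilon_n$.*

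**Proof.** For a fixed Borel set $B\subset\mathcal V$, let $n_B$ be the number of $v_i$ in $B$. The ratio $n_B/a_n^2$ has mean $\nu_n(B)$ and variance at most $C/a_n^2$. By part 1 of Lemma B.1,

$$\sum_{v_i\in B}\Delta_i(\tau,b)=\frac{b\,n_B}{a_n^2}-\Big\{A_n^{1_B}\Big(\tau+\frac b{a_n}\Big)-A_n^{1_B}(\tau)\Big\}=b\,\nu_n(B)+o_p(1),\tag{B.1}$$

uniformly in $\tau\in\mathcal T$ and $|b|\le\Lambda+1$.

Fix $\theta\in(0,1)$ and partition $\mathcal V$ into finitely many cubes $B$ of diameter at most $\theta/(2\Lambda)$. Let $w_B$ and $g_B$ be the values of $w$ and $g$ at the center of $B$. Once $\varepsilon_n\le\theta/2$, every $v_i\in B$ satisfies $|w(v_i)-w_B|\le\theta$ and $|b_i-g_B|\le\theta$. Since $\Delta_i(\tau,\cdot)$ is nondecreasing and vanishes at zero,

$$\begin{aligned}\big|w(v_i)\Delta_i(\tau,b_i)-w_B\Delta_i(\tau,g_B)\big|\le{}&\theta\big\{\Delta_i(\tau,\Lambda+1)-\Delta_i(\tau,-\Lambda-1)\big\}\\&+\Lambda\big\{\Delta_i(\tau,g_B+\theta)-\Delta_i(\tau,g_B-\theta)\big\}.\end{aligned}$$

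By (B.1), the right side sums over $v_i\in B$ to $(4\Lambda+2)\theta\,\nu_n(B)+o_p(1)$. Again by (B.1),

$$\sum_{v_i\in B}w_B\Delta_i(\tau,g_B)=w_Bg_B\,\nu_n(B)+o_p(1),$$

and $w_Bg_B\,\nu_n(B)$ is within $\Lambda\theta\,\nu_n(B)$ of $\int_Bwg\,d\nu_n$.

The partition depends on none of $n,\tau,w,g$. Adding over its cells bounds the total error uniformly by $(5\Lambda+2)\theta\,\nu_n(\mathcal V)+o_p(1)$. Since $\theta$ is arbitrary, the result follows. ∎

**Lemma B.3** *Under Assumptions 2, 3 and 6 and Condition A,*

$$F\big(Q(\tau|s)+\eta\,|\,s\big)=\tau+\big(f_\tau+o(1)\big)\eta$$

*uniformly in $\tau\in\mathcal T$, as $\eta\to0$, $s\to x_0$ in $\mathcal S$, and $n\to\infty$.*

**Proof.** Under alternative (b), integrate the density.

Under alternative (a), let $t$ be the left side and put $D(\cdot)=Q(t|\cdot)-Q(\tau|\cdot)$. By Assumption 2(ii), $|t-\tau|\le f_U|\eta|$, so $t$ lies in the enlarged interval for small $\eta$. The same assumption gives $D(s)=\eta$ and $|D|\le|t-\tau|/f_L\le C|\eta|$ on $\mathcal S$. By Assumption 3(ii), the Hessian of $D$ is bounded by $C|\eta|$ on the convex hull of $\mathcal S$.

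The set $\mathcal S$ contains a fixed ball, by Assumption 6 in the boundary case. Taylor's formula on that ball bounds the gradient of $D$ at its center by $C|\eta|$. The Hessian bound extends this estimate to the convex hull. Hence $D(x)=\eta+O(|\eta|\,\|s-x\|)$. Finally, Assumption 2(i) gives

$$t-\tau=\int_{Q(\tau|x)}^{Q(t|x)}f_{Y|X}(y|x)\,dy=D(x)\big(f_\tau+O(|\eta|)\big)=\eta\big(f_\tau+O(|\eta|+\|s-x\|)\big).\qquad∎$$

**Lemma B.4** *In the boundary case, let Assumptions 4–6 hold. Suppose that, for some $\kappa>0$, all large $n$ and every $\tau\in\mathcal T$, there is a point $p\in\mathcal C$ with $K((p-x)/h_{n,\tau})\ge\kappa$. Then Condition B holds.*

**Proof.** Write $h=h_{n,\tau}$, and fix a ball in $\mathcal C$ with center $p_0$ and radius $r$. For a small fixed $\theta>0$, convexity implies that $\mathcal C$ contains the ball with center $p+\theta h(p_0-p)$ and radius $\theta hr$. Its image $B$ under $s\mapsto(s-x)/h$ has radius $\theta r$ and lies within $C\theta$ of $(p-x)/h$.

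Since $K$ is Lipschitz, we can choose $\theta$, independently of $n$ and $\tau$, so that $K\ge\kappa/2$ on $B$. Then $N_x(\tau)-(\kappa/2)\int_B\bar u\bar u'\,du$ is positive semidefinite. The last integral is positive definite and continuous in the center of $B$, which ranges over a compact set. Its smallest eigenvalue is therefore bounded away from zero. ∎
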